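\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\hF}{\widehat{\mathbf{F}}_{N}}
\newcommand{\tF}{\widetilde{\mathbf{F}}_{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{O_{\mathbf{p}}}
\newcommand{\op}{o_{\mathbf{p}}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\tod}{\overset{\mathcal{D}}{\rightarrow}}

\begin{document}

\begin{center}
{\Large\textbf{On the estimation of a strongly truncated distribution and its extreme value index when the number of lost observations is known}}
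\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We study randomly right-truncated data, from continuous distributions with unbounded supports, when the size $N$ of the sample before truncation is known. The maximum likelihood estimator among distributions carried by the data is a Lynden-Bell product with one constant added to all risk sets. Under the usual identifiability condition, the local minimax rate for the distribution function at a point is the better of two rates, one for each end of the support. Without $N$, the rate of the upper end cannot be beaten. In particular, under an integrability condition at the lower end, efficient $\sqrt N$-estimation is possible however strongly the upper tail is truncated. When the truncated and truncating variables have extreme value indices $\gamma_1>\gamma_2\geq0$, we estimate $\gamma_1$ with asymptotic variance $(\gamma_1+\gamma_2)^2$, under a von Mises condition and for suitable deterministic thresholds. This is the efficiency bound, and it is $(\gamma_2/\gamma_1)^2$ times the bound without $N$. As an application, we obtain finite-sample upper confidence bounds for the premiums of bounded reinsurance layers. Without $N$, only trivial distribution-free bounds exist.

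\section{\textbf{Introduction}}

\noindent Consider $N$ independent copies $(\bX_i,\bY_i)$ of a couple $(\bX,\bY)$ of independent positive random variables (rv's) with continuous distribution functions (df's) $\bF$ and $\bG$. Under random right truncation, a couple is recorded if and only if $\bX_i\leq\bY_i$, which happens with probability $p$. We denote the recorded couples by $(X_i,Y_i)$, $i=1,\dots,n$, and their order statistics by $X_{i:n}$ and $Y_{i:n}$. With $\oF:=1-\bF$ and $\oG:=1-\bG$, we assume throughout that
\begin{equation}\label{standing}
\oF(x)\oG(x)>0\text{ for all }x,\qquad\bF(\bY)>0\text{ almost surely},
\end{equation}
so that $0<p<1$ and both df's are identifiable. The number of couples at risk at $x$ is $R(x):=\sum_{i=1}^n\one(X_i\leq x\leq Y_i)$, and the estimator of \citet{LB} is $\prod_{X_i>x}(1-1/R(X_i))$. Set
\[
I_+:=\int_0^\infty\frac{d\bF}{\oG},\qquad I_-:=\int_0^\infty\frac{d\bG}{\bF}.
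\]
The first integral can diverge only at the upper end of the support, the second only at the lower end. The central limit theory of the Lynden-Bell estimator of $\bF$ rests on the condition $I_+<\infty$ \citep{W85,KG,SW}.

In extreme value analysis one supposes that, for $y>1$,
\begin{equation}\label{RV}
\lim_{x\to\infty}\frac{\oF(xy)}{\oF(x)}=y^{-1/\gamma_1},\qquad\lim_{x\to\infty}\frac{\oG(xy)}{\oG(x)}=y^{-1/\gamma_2}.
\end{equation}
Here $\gamma_1>0$, and we allow $\gamma_2=0$, in which case the second limit is $0$. We put $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. \citet{GS} estimated $\gamma_1$ by combining Hill estimators of $\gamma$ and $\gamma_2$. \citet{BMN15} treated the version with a single sample fraction and applied it to excess-of-loss reinsurance. For this purpose they showed, in their Theorem 4.1, that the relative error of the Lynden-Bell tail at an intermediate level has asymptotic variance
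\begin{equation}\label{BMNvar}
\gamma_2^2/(\gamma_2^2-\gamma_1^2),\qquad\text{provided that }\gamma_1<\gamma_2.
\end{equation}
The later product-limit methods of \citet{BMN16}, \citet{WW} and \citet{HNMB} also require $\gamma_1<\gamma_2$. Under \emph{strong truncation}, $\gamma_1>\gamma_2$, we have $I_+=\infty$ and expression \eqref{BMNvar} is negative.

None of these estimators uses $N$. They belong to what we call the \emph{conditional model}, in which a sample of fixed size is drawn from the law of $(\bX,\bY)$ given $\bX\leq\bY$. In comparisons we take this size to be the integer part of $Np$. Yet $N$ may well be on record. In the reinsurance setting, for instance, an insurer who has no details of the ceded claims may still know how many there were. Our aim is to determine what this one integer is worth. Neither coordinate of a lost couple is seen, so the data are not censored data.

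If $\bF$ puts masses $f_i$ on the $X_i$ and $\bG$ puts masses $g_j$ on the $Y_j$, the likelihood with known $N$ is
\begin{equation}\label{lik}
\prod_{i=1}^nf_ig_i\;\Big(\sum_{(i,j):\,X_i>Y_j}f_ig_j\Big)^{N-n},\qquad\sum f_i=\sum g_j=1.
\end{equation}
Suppose that $n<N$ and $Y_{1:n}<X_{n:n}$, an event whose probability tends to one, and let $v:=\min\{R(y):Y_{1:n}<y<X_{n:n}\}$. For $c>-v$, define
\[
w_c(y):=\prod_{Y_j<y}\frac{R(Y_j)+c}{R(Y_j)-1+c}\quad(y\leq X_{n:n}),\qquad\bF_{N,c}(x):=\frac1N\sum_{X_i\leq x}w_c(X_i).
\]
Two members of this family will be used. The first is $\hF:=\bF_{N,\hc}$, where $\hc$ solves
\begin{equation}\label{ceq}
\sum_{i=1}^nw_c(X_i)=N.
\end{equation}
We shall see that it maximizes \eqref{lik}. The second corresponds to $c=1$. It is defined for every sample and reduces to the \emph{forward product-limit estimator}
\begin{equation}\label{forward}
\tF(x):=\frac1N\Big\{\prod_{X_i\leq x}\Big(1+\frac1{R(X_i)}\Big)-1\Big\}.
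\end{equation}
The Lynden-Bell product starts from $\bF(\infty)=1$ and must cross the poorly observed upper tail to reach $x$. The product \eqref{forward} starts from the lower end, and $N$ supplies its normalization. We show that this changes the optimal rate of convergence, and that $\hF$ finds the right combination of the two directions under mild regularity conditions. Under strong truncation, the asymptotic variance in the tail turns out to be the absolute value of \eqref{BMNvar}.

The closest earlier work that we know is that of \citet{LQ}, who showed in semiparametric models that a known total sample size improves likelihood inference from biased and truncated samples. The relation $\bE R(x)=N\bF(x)\oG(x)$, which underlies \eqref{forward}, was used by \citet{HY} to estimate $p$. The martingales in our proofs come from \citet{KG}, and adding one to the risk sets is a device of \citet{SW}. To our knowledge, the explicit maximizer of \eqref{lik}, the change of rate and the efficiency bounds with known $N$ are new.

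Section \ref{sec2} contains the main results and Section \ref{sec3} applies them to reinsurance premiums. The proofs are in Section \ref{sec4}, and they rely on five lemmas collected in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\begin{theorem}\label{T1}
Suppose that $n<N$ and $Y_{1:n}<X_{n:n}$. Then \eqref{ceq} has exactly one root $\hc>-v$, and \eqref{lik} has exactly one maximizer, for which $f_i=w_{\hc}(X_i)/N$. Moreover,
\begin{equation}\label{prodform}
1-\hF(x)=\Big(1+\frac{\hc}N\Big)\Big\{1-\prod_{X_i>x}\Big(1-\frac1{R(X_i)+\hc}\Big)\Big\},\qquad x\geq Y_{1:n}.
\end{equation}
\end{theorem}

For the asymptotic theory, in which $N\to\infty$, we introduce
\[
H(x):=\int_x^\infty\oG\,d\bF,\qquad J(x):=\int_0^x\frac{d\bF}{\oG},\qquad b(x):=\int_0^x\frac{\bG\,d\bF}{\oG\,\bF^2},\qquad b_\infty:=b(\infty).
\]
If $I_-<\infty$, then $b(x)$ is finite, and $b_\infty$ is finite exactly when $I_+$ is. The condition $I_-<\infty$ holds, for example, if $\bY$ never falls below some level $y_0$ with $\bF(y_0)>0$. Some statements on $\hF$, but none on $\tF$, use the following conditions:
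\begin{itemize}
\item[$(C_+)$] $\oF(x)\oG(x)=O(H(x))$ as $x\to\infty$;
\item[$(C_-)$] $\bF(x)\bG(x)=O\big(\int_0^x\bF\,d\bG\big)$ as $\bF(x)\downarrow0$;
\item[$(C_0)$] $\oG(x)^2=o(H(x))$ as $x\to\infty$.
\end{itemize}
By Lemma \ref{Lkar}, $(C_+)$ holds under \eqref{RV} for all $\gamma_1,\gamma_2>0$, and $(C_-)$ is its counterpart at the lower end. Condition $(C_0)$ holds when a Pareto or Burr rv is truncated by an exponential, Weibull or lognormal one.

\begin{theorem}\label{T2}
Assume that $I_-<\infty$. Let $\mathbb B$ be a standard Brownian bridge and $W$ an independent Wiener process. The following limits hold for the uniform norm on any bounded interval $[0,x_1]$.

\noindent(i) Whatever the upper tails of $\bF$ and $\bG$,
\[
\sqrt N(\tF-\bF)\tod\mathbb B(\bF)+\bF\,W(b).
\]
(ii) If $I_+<\infty$, or if $(C_+)$ or $(C_0)$ holds, then
\[
\sqrt N(\hF-\bF)\tod\mathbb B(\bF)+\bF\Big\{W(b)-\frac b{b_\infty}W(b_\infty)\Big\},
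\]
where the last term is absent if $b_\infty=\infty$.

\noindent(iii) Let $\bG(x)>0$. In the model with $N$ known and $\bF,\bG$ unknown, $\hF(x)$ is regular and asymptotically efficient under the assumptions of (ii). So is $\tF(x)$ whenever $I_+=\infty$.
\end{theorem}

\begin{remark}
The term $\mathbb B(\bF)$ is the error that would remain with complete data. When $I_+<\infty$, the Lynden-Bell estimator adds $\bF^2(b_\infty-b)$ to its variance, whereas $\hF$ adds only the fraction $b/b_\infty$ of this amount. The latter quantity stays finite as $b_\infty\to\infty$.
\end{remark}

We now drop all integrability conditions. Let $r_+=r_+(N)$ and $r_-=r_-(N)$ be the unique solutions in $(0,1)$ of
\[
r_+=\int_0^\infty\frac{d\bF}{1+Nr_+\oG},\qquad r_-=\int_0^\infty\frac{d\bG}{1+Nr_-\bF}.
\]
Dominated convergence gives $r_\pm\to0$. Also $Nr_\pm^2\geq1-r_\pm$, so that $Nr_\pm\to\infty$ and, by monotone convergence, $Nr_\pm^2\to I_\pm$. Let $\mathcal V$ be the set of couples of df's $(\bF^\circ,\bG^\circ)$ such that $d\bF^\circ/d\bF$ and $d\bG^\circ/d\bG$ exist and lie in $[1/2,2]$.

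\begin{theorem}\label{T3}
Let $\bG(x)>0$.

\noindent(i) When $N$ is known,
\[
\inf_T\sup_{\mathcal V}\bE|T-\bF^\circ(x)|\asymp\min(r_+,r_-),
\]
the infimum being over all estimators. In particular, the rate is $N^{-1/2}$ if and only if at least one of $I_+$ and $I_-$ is finite. In the conditional model, the same risk is at least a constant times $r_+$.

\noindent(ii) Under $(C_+)$ and $(C_-)$, we have $\hF(x)-\bF(x)=\Op(\min(r_+,r_-))$.
\end{theorem}

\begin{remark}\label{Rburr}
Take the Burr model of \citet{BMN15}, in which $\oF(x)=(1+x^{1/\delta})^{-\delta/\gamma_1}$ and $\oG=\oF^{\gamma_1/\gamma_2}$, but let $\gamma_1>\gamma_2$. Both $(C_+)$ and $(C_-)$ hold, and
\[
r_+\asymp N^{-\gamma_2/(\gamma_1+\gamma_2)},\qquad r_-\asymp\sqrt{N^{-1}\log N}.
\]
Thus the knowledge of $N$ replaces an arbitrarily slow power by an almost parametric rate.
\end{remark}

We turn to the tail. From now on, $t=t_N\to\infty$ is a deterministic threshold and $k:=NH(t)$ is the expected number of $X_i$ above $t$. The next result needs no regular variation.

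\begin{theorem}\label{T4}
Assume that $I_+=\infty$, $N\oG(t)^2J(t)\to\infty$ and $Nr_-^2/J(t)\to0$. Then
\[
\sqrt{N/J(t)}\,\big(\tF(t)-\bF(t)\big)\tod\mathcal N(0,1).
\]
\end{theorem}

Under strong truncation, we shall require that
\begin{equation}\label{kcond}
k\to\infty\quad\text{and}\quad\sqrt k\,r_-/\oF(t)\to0.
\end{equation}
Since $k\leq N\oF(t)\oG(t)$, the second condition is automatic if $I_-<\infty$. In the model of Remark \ref{Rburr}, it holds as soon as $t$ grows like a power of $N$.

\begin{corollary}\label{C1}
Assume \eqref{RV} with $\gamma_1>\gamma_2>0$, and \eqref{kcond}. Then
\[
\sqrt k\Big(\frac{1-\tF(t)}{\oF(t)}-1\Big)\tod\mathcal N\Big(0,\frac{\gamma_2^2}{\gamma_1^2-\gamma_2^2}\Big),
\]
and the same is true of $\hF$.
\end{corollary}

The mass above $t$ is therefore measured at the rate $\sqrt k$ without any extrapolation. Comparing it with the number of exceedances actually seen gives new information on $\gamma_1$. To use it, let $\widehat\pi:=1-\tF(t)$ and $\bF_\alpha(y):=1-\widehat\pi\,(y/t)^{-\alpha}$ for $y\geq t$. For $j=0,1$, define the observed and fitted sums
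\[
Z_j:=\sum_{X_i>t}\Big(\log\frac{X_i}t\Big)^j,\qquad E_j(\alpha):=\sum_{Y_i>t}\frac1{\bF_\alpha(Y_i)}\int_t^{Y_i}\Big(\log\frac yt\Big)^jd\bF_\alpha(y).
\]
When $0<\widehat\pi<1$ and some $Y_i$ exceeds $t$, the function $E_0$ is strictly increasing. Let $\widehat\alpha$ be the root of $E_0(\alpha)=Z_0$, and set
\[
\widehat\gamma_1:=\frac1{\widehat\alpha}+\frac{Z_1-E_1(\widehat\alpha)}{Z_0\,(1-\widehat\alpha Z_1/Z_0)^2}.
\]
This estimator involves a single threshold. We suppose that $\bF$ has a density $\mathbf f$ near infinity and that, for some $\lambda^*\in\mathbb R$ and $\beta>0$,
\begin{equation}\label{vM}
\frac{y\,\mathbf f(y)}{\oF(y)}=\frac1{\gamma_1}+\eta(y),\qquad\sup_{y\geq1}\big|\sqrt k\,\eta(ty)-\lambda^*y^{-\beta}\big|\to0.
\end{equation}
The limit holds if $\eta$ or $-\eta$ is regularly varying with index $-\beta$ and $\sqrt k\,\eta(t)\to\lambda^*$. No second-order condition is imposed on $\bG$.

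For $M>0$, let $\mathcal P_N(M)$ be the set of df's $\bF^\circ$ such that $|d\bF^\circ/d\bF-1|\leq M/\sqrt k$ on $(0,t]$ and, for some $|u|,|u_0|\leq M$,
\[
1-\bF^\circ(y)=(1+u_0/\sqrt k)\,(y/t)^{-u/\sqrt k}\,\oF(y),\qquad y\geq t.
\]
Such a df has index $\gamma_1^\circ:=(1/\gamma_1+u/\sqrt k)^{-1}$ and the same function $\eta$ above $t$. These neighborhoods express that the Pareto approximation is trusted above the threshold only.

\begin{theorem}\label{T5}
Assume \eqref{RV} with $\gamma_1>\gamma_2\geq0$, \eqref{kcond} and \eqref{vM}, and put $s:=\gamma_2/\gamma_1$. Then $\widehat\gamma_1$ is well defined with probability tending to one, and
\[
\sqrt k\,(\widehat\gamma_1-\gamma_1)\tod\mathcal N\big(\mu,(\gamma_1+\gamma_2)^2\big),\qquad\mu:=-\lambda^*\gamma_1^2\Big\{\frac{1-s^2}{1+\beta\gamma}+\frac{s^2(1+\beta\gamma_1)}{(1+\beta\gamma)^2}\Big\}.
\]
The same limit holds for $\sqrt k(\widehat\gamma_1-\gamma_1^\circ)$ along any sequence $\bF^\circ\in\mathcal P_N(M)$.
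\end{theorem}

\begin{theorem}\label{T6}
Assume \eqref{RV} with any $\gamma_1>0$ and $\gamma_2\geq0$, together with \eqref{vM} and $k\to\infty$. Then, even if $\bG$ is known, we have for every $y>0$
\[
\lim_{M\to\infty}\liminf_{N\to\infty}\,\inf_T\sup_{\mathcal P_N(M)}\bP\big(\sqrt k\,|T-\gamma_1^\circ|>y\big)\geq\bP\big(\sigma|\mathcal N(0,1)|>y\big),
\]
where
\[
\sigma=\begin{cases}(\gamma_1+\gamma_2)\min(1,\gamma_1/\gamma_2)&\text{if $N$ is known},\\(\gamma_1+\gamma_2)\,\gamma_1/\gamma_2&\text{in the conditional model},\end{cases}
\]
with $\gamma_1/0:=\infty$. Hence $\widehat\gamma_1$ is efficient under the assumptions of Theorem \ref{T5} with $\lambda^*=0$.
\end{theorem}

\begin{remark}
The two bounds agree when $\gamma_1\leq\gamma_2$. Under strong truncation, knowing $N$ multiplies the information on $\gamma_1$ by $(\gamma_1/\gamma_2)^2$. The variance of $\widehat\gamma_1$ is less than four times the variance $\gamma_1^2$ of Hill's estimator based on $k$ untruncated exceedances. It equals $\gamma_1^2$ when $\gamma_2=0$, in which case the rate $\sqrt k$ is out of reach in the conditional model.
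\end{remark}

\section{\textbf{Application: excess-of-loss premiums under strong truncation}}\label{sec3}

\noindent The net premium of the layer from $u$ to $u'$ is $\Pi(u,u'):=\int_u^{u'}\oF(x)\,dx$. For a bounded layer, Theorem \ref{T2} shows that the plug-in estimator based on $\tF$ is asymptotically normal at the rate $\sqrt N$ whenever $I_-<\infty$. For pricing, an upper bound with guaranteed level is also of interest. For $0<\epsilon<1$, define
\[
\underline{\bF}_N(x):=\Big(\frac{R(x)}N-\sqrt{\frac{2\log(3/\epsilon)}N}\,\Big)_+\Big\{\frac\epsilon3\prod_{Y_j<x}\Big(1+\frac{\sqrt N}{R(Y_j)}\Big)\Big\}^{1/\sqrt N}.
\]
The last part of the following result is in the spirit of \citet{BS}.

\begin{theorem}\label{T7}
(i) For every $N$ and all $\bF,\bG$ satisfying \eqref{standing}, we have $\bF\geq\underline{\bF}_N$ everywhere with probability at least $1-\epsilon$. On that event, $\Pi(u,u')\leq\int_u^{u'}(1-\underline{\bF}_N(x))\,dx$ for all layers.

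\noindent(ii) If $I_-<\infty$, then $\sup_{x\leq x_1}|\underline{\bF}_N(x)-\bF(x)|=\Op(N^{-1/2})$ for each $x_1<\infty$.

\noindent(iii) In the conditional model with any fixed sample size, let $u<u'<\infty$ and let a statistic $U$ satisfy $\bP(U\geq\Pi(u,u'))\geq1-\epsilon$ for all $\bF,\bG$ satisfying \eqref{standing}. Then $\bP(U\geq u'-u)\geq1-\epsilon$ for all of them.
\end{theorem}

For the unlimited layer above a high retention $u=u_N$, we follow the Weissman-type construction of \citet{BMN15}, whose Theorem 4.2 requires $\gamma_1<\gamma_2$, and set
\[
\widehat\Pi:=\frac{\widehat\gamma_1}{1-\widehat\gamma_1}\,t\,\widehat\pi\,(u/t)^{1-1/\widehat\gamma_1}.
\]

\begin{theorem}\label{T8}
Under the assumptions of Theorem \ref{T5} with $\gamma_1<1$ and $\lambda^*=0$, let $u\geq t$ and $u/t\to a<\infty$. Put $\zeta:=\{\gamma_1(1-\gamma_1)\}^{-1}+\gamma_1^{-2}\log a$. Then
\[
\sqrt k\Big(\frac{\widehat\Pi}{\Pi(u,\infty)}-1\Big)\tod\mathcal N\Big(0,\frac{s^2}{1-s^2}+2\zeta s^2(\gamma_1+\gamma_2)+\zeta^2(\gamma_1+\gamma_2)^2\Big).
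\]
\end{theorem}

\section{\textbf{Proofs}}\label{sec4}

\noindent Almost surely there are no ties. We write $C$ for generic constants and put $K:=\bF\oG$, so that $R(y)$ is binomial with mean $NK(y)$. We read $1/R$ as $0$ when $R=0$. Given all the $\bX_i$, the process
\[
M^-(y):=\#\{j:Y_j\leq y\}-\int_0^yR\,d\bG/\oG
\]
is a martingale whose predictable variation is the subtracted integral \citep{KG}. The reflection $(\bX,\bY)\mapsto(1/\bY,1/\bX)$ preserves the truncation rule and exchanges the two ends. Hence, in reversed time, the counting measure of the $X_i$ has compensator $R\,d\bF/\bF$, and we denote the compensated measure by $M^+$. For a centred function $\varphi$ of one couple, we write $\nu_N(\varphi):=N^{-1/2}\sum_{i=1}^N\varphi(\bX_i,\bY_i)$.

\subsection{Proof of Theorem \ref{T1}}

Each $w_c(X_i)$ is continuous and nonincreasing in $c$, and tends to $1$ as $c\to\infty$. The term $w_c(X_{n:n})$ is strictly decreasing and tends to infinity as $c\downarrow-v$. Since $n<N$, the root $\hc$ exists and is unique. Next,
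\begin{equation}\label{id}
N\bF_{N,c}(y)+c=(R(y)+c)\,w_c(y),\qquad y\leq X_{n:n}.
\end{equation}
Indeed, both sides start from $c$, jump by $w_c(X_i)$ at $X_i$, and do not change when $y$ crosses a $Y_j$. At each $X_i>Y_{1:n}$, the left side is therefore multiplied by $(R(X_i)+c)/(R(X_i)-1+c)$, which gives \eqref{prodform}. For $c=1$ this argument applies to every $X_i$ and every sample, and it gives \eqref{forward}.

The maximum of \eqref{lik} is positive, so it is attained at a point where all masses are positive. Let $q$ be the sum in parentheses at this point, and put
\[
\theta:=\frac{N-n}{Nq},\qquad P(y):=1-\theta\sum_{X_i>y}f_i,\qquad Q(y):=1-\theta\sum_{Y_j<y}g_j.
\]
Multiplying the Lagrange equations for the log-likelihood by $f_i$ (or $g_j$) and summing shows that both multipliers equal $N$. The equations then read
\[
Nf_i\,Q(X_i)=1,\qquad Ng_j\,P(Y_j)=1.
\]
Thus $PQ$ starts from $1-\theta$, increases by $\theta/N$ at each $X_i$ and decreases by $\theta/N$ just after each $Y_j$. In other words,
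\[
PQ=\theta(R+c)/N,\qquad c:=N(1-\theta)/\theta.
\]
For $Y_j<X_{n:n}$, we have $P(Y_j)>0$ and $Q(Y_j+)\geq Q(X_{n:n})>0$. Hence $R(Y_j)-1+c>0$, that is, $c>-v$, and $Q(Y_j)/Q(Y_j+)=(R(Y_j)+c)/(R(Y_j)-1+c)$. It follows that $Nf_i=1/Q(X_i)=w_c(X_i)$, and $\sum f_i=1$ forces $c=\hc$. This determines the $f_i$ and $\theta$, hence also the $g_j$.\hfill$\square$\medskip

We record some consequences for later use. Fix $x$ with $\bG(x)>0$. With probability tending to one, $Y_{1:n}<x<X_{n:n}$, and then $v+1$ is the least value of $R$ over the points $Y_j<x$ and $X_i>x$. Put $\Lambda^-:=-\log\oG(x)$, $\Lambda^+:=-\log\bF(x)$ and
\begin{align*}
T^-(c)&:=\sum_{Y_j<x}\log\frac{R(Y_j)+c}{R(Y_j)-1+c},&L^-&:=\sum_{Y_j<x}\frac1{R(Y_j)},\\
T^+(c)&:=\sum_{X_i>x}\log\frac{R(X_i)+c}{R(X_i)-1+c},&L^+&:=\sum_{X_i>x}\frac1{R(X_i)}.
\end{align*}
By \eqref{id}, for $y\geq x$,
\begin{equation}\label{id2}
N\bF_{N,c}(y)+c=(R(x)+c)\,e^{T^-(c)}\prod_{x<X_i\leq y}\frac{R(X_i)+c}{R(X_i)-1+c}.
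\end{equation}
Taking $y=X_{n:n}$, we see that for $c>-v$
\begin{equation}\label{Psi}
\Psi(c):=T^-(c)+T^+(c)+\log\frac{R(x)+c}{N+c}\quad\text{has the sign of }\hc-c.
\end{equation}
In particular, $\hc$ is invariant under reflection. Finally,
\begin{equation}\label{logexp}
\log\frac{R+c}{R-1+c}=\frac1R-\int_{c-1}^c\frac{z\,dz}{R(R+z)}.
\end{equation}
Hence, for sums over any set of data points and any $\epsilon_N\to0$, the relations $\sum R^{-2}=\Op(\epsilon_N^2)$ and $c=\op(1/\epsilon_N)$ imply that $(|c|+1)/\min R=\op(1)$ and
\begin{equation}\label{stab}
\sum\log\frac{R+c}{R-1+c}=\sum\frac1R+\op(\epsilon_N).
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

Let $\phi:=\oF/\bF$ and $\psi:=\bG/\oG$. By Fubini's theorem for the first identity and direct integration for the second,
\[
V^-(y):=\int_0^y\frac{d\bG}{K\oG}=b(y)+\frac{\psi(y)}{\bF(y)},\qquad V^+(y):=\int_y^\infty\frac{d\bF}{K\bF}=b_\infty-b(y)+\phi(y).
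\]
For $\bF(y)>0$, define the centred rv's
\begin{align*}
m_y^-&:=\frac{\one(\bX\leq\bY<y)}{K(\bY)}-\int_0^y\frac{\one(\bX\leq z\leq\bY)}{K(z)\oG(z)}\,d\bG(z),&\rho_y&:=\frac{\one(\bX\leq y\leq\bY)}{K(y)}-1,\\
m_y^+&:=\frac{\one(y<\bX\leq\bY)}{K(\bX)}-\int_y^\infty\frac{\one(\bX\leq z\leq\bY)}{K(z)\bF(z)}\,d\bF(z),&B_y&:=m_y^-+\rho_y.
\end{align*}
Since $R/N$ is a difference of two empirical sub-df's, $\sup|R/N-K|=\Op(N^{-1/2})$. Inserting Lemma \ref{Lfin} in \eqref{id}, we get, uniformly in $y\leq x_1$ and $|c|\leq M\sqrt N$,
\begin{equation}\label{expF}
\sqrt N\big(\bF_{N,c}(y)-\bF(y)\big)=\bF(y)\Big\{\nu_N(B_y)-\frac c{\sqrt N}\,b(y)\Big\}+\op(1).
\end{equation}
The rv's $m_y^-$ and $\one(\bX\leq y\leq\bY)$ are differences of monotone functions of $y$ with square integrable envelopes on $[0,x_1]$. Hence $\{\bF(y)B_y:y\leq x_1\}$ is a Donsker class. For $y\leq y'$, the martingale property and direct integration give
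\begin{align*}
\bE m_y^-m_{y'}^-&=V^-(y),&\bE m_y^-\rho_{y'}&=-\psi(y)/\bF(y'),\\
\bE m_{y'}^-\rho_y&=-\psi(y)/\bF(y),&\bE\rho_y\rho_{y'}&=(1+\psi(y))/\bF(y')-1.
\end{align*}
The sum is $\bE B_yB_{y'}=b(y)+\phi(y')$, and the choice $c=1$ proves (i).

If $I_+=\infty$, Lemma \ref{Lc} with $\lambda=z\sqrt N$ and $z>0$ arbitrary gives $\hc=\op(\sqrt N)$. Then (ii) follows from \eqref{expF}.

Suppose that $I_+<\infty$. The rv $D:=B_y+m_y^+$ does not depend on $y$, because $d(1/K)=K^{-1}(d\bG/\oG-d\bF/\bF)$. We have
\[
\bE(m_y^+)^2=V^+(y),\qquad\bE m_y^+m_y^-=\phi(y)\psi(y),\qquad\bE m_y^+\rho_y=-\phi(y)(1+\psi(y)),
\]
so that $\bE B_yD=b(y)$ and $\bE D^2=b_\infty>0$. Note also that $V^-+V^+-1/K+1=b_\infty$. Lemma \ref{Lfin} and its reflection now show that $v/\sqrt N\to\infty$ in probability and that, uniformly for bounded $z$,
\[
\sqrt N\,\Psi(z\sqrt N)=\nu_N(D)-z\,b_\infty+\op(1).
\]
By \eqref{Psi}, $\hc/\sqrt N=\nu_N(D)/b_\infty+\op(1)$. Thus $\hF(y)$ has influence function $\bF(y)\{B_y-b(y)D/b_\infty\}$, whose covariance is that of the process in (ii).

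For (iii), recall that an asymptotically linear estimator is regular and efficient if its influence function is a gradient lying in the closed tangent space \citep[Lemma 25.23]{vdV}. Let $\delta:=\one(\bX\leq\bY)$. The tangent space $\mathcal T$ is the closure of the scores, which are the conditional expectations of $h(\bX)+l(\bY)$ given the observation $(\delta,\delta\bX,\delta\bY)$, with $h$ and $l$ bounded and centred. Integration gives
\[
\bE[B_x\mid\bX]=\one(\bX\leq x)/\bF(x)-1,\qquad\bE[B_x\mid\bY]=0,
\]
and the same formulas hold for $-m_x^+$. So $\bF(x)B_x$ is a gradient of $\bF(x)$, and $D\perp\mathcal T$ if $I_+<\infty$.

Any centred rv of the form $\delta\{h(\bX)+l(\bY)\}+\text{const}$, with $h$ and $l$ bounded, differs from a score by a multiple of $\delta-p$. The rv $\rho_x$ has this form. So do the martingale integrals $m_x^\pm$ when restricted to intervals on which $K$ is bounded below. By passage to the limit in $L^2$, the space $\mathcal T^*:=\mathcal T+\mathbb R(\delta-p)$ contains $B_x$, and it contains $D$ if $I_+<\infty$. In that case $\mathcal T$ is the orthogonal complement of $D$ in $\mathcal T^*$, so it contains $B_x-b(x)D/b_\infty$.

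If $I_+=\infty$, take $l=0$ and $h=\{J_\epsilon(\oG+\epsilon)\}^{-1}-1$, where $J_\epsilon:=\int d\bF/(\oG+\epsilon)$. Then $\bE\,\delta(h(\bX)+1)^2\leq1/J_\epsilon\to0$ as $\epsilon\downarrow0$, so the scores converge to $(p-\delta)/(1-p)$. Hence $\mathcal T=\mathcal T^*$ contains $B_x$.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

\emph{Upper bounds.} Let $r_\pm^\circ$ correspond to a couple in $\mathcal V$. Then $r_-^\circ/2\leq\int d\bG/(1+Nr_-^\circ\bF/2)$, whence $r_-^\circ\leq2r_-$. Likewise $r_+^\circ\leq2r_+$. We have $|e^{-T^+(1)}-\bF(x)|\leq|T^+(1)-\Lambda^+|$. Distinguishing whether $|T^-(1)-\Lambda^-|$ exceeds $1$, we also have
\[
\big|\min\{1,R(x)e^{T^-(1)}/N\}-\bF(x)\big|\leq\frac e{\oG(x)}\big\{|R(x)/N-K(x)|+|T^-(1)-\Lambda^-|\big\}.
\]
These inequalities apply to every couple in $\mathcal V$. By Lemma \ref{Lgen}, the two estimators have maximal risks $O(r_+)$ and $O(r_-)$.

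\emph{Lower bounds.} Let $r:=\min(r_+,r_-)$, $h_+:=(1+Nr_+\oG)^{-1}$ and $h_-:=(1+Nr_-\bF)^{-1}$. Then $\int h_+d\bF=r_+$ and $N\int h_+^2\oG\,d\bF\leq1$, and similarly for $h_-$. Put
\[
h:=\frac{r\,h_+}{4r_+},\quad l:=\frac{r\,h_-}{(4+r)r_-},\quad d\bF^\circ:=\frac{1+h}{1+r/4}\,d\bF,\quad d\bG^\circ:=(1+r/4)(1-l)\,d\bG.
\]
This couple of df's belongs to $\mathcal V$. The two normalizing factors cancel, so the likelihood ratio of a recorded couple is $(1+h(X))(1-l(Y))$. It differs from $1$ by at most $\max(h(X),l(Y))$. The recorded couples therefore contribute at most $1/(8N)$ to the $\chi^2$-divergence of one observation. By the Cauchy--Schwarz inequality, the event of loss contributes at most $p/(8N(1-p))$. Hence the $\chi^2$-divergence between the laws of the whole data is bounded. On the other hand,
\[
\frac{\bF^\circ(x)-\bF(x)}r=\frac1{4+r}\Big\{\frac1{r_+}\int_0^xh_+\,d\bF-\bF(x)\Big\}\to\frac14\Big\{\frac{J(x)}{I_+}-\bF(x)\Big\}.
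\]
The limit is negative, as $1/\oG$ is nondecreasing and unbounded on the support of $\bF$. Le Cam's two-point bound \citep[Theorem 2.2]{Ts} gives a risk of order at least $r$.

In the conditional model, take $r=r_+$ in the definition of $\bF^\circ$ and keep $\bG$. The likelihood ratio is proportional to $1+h(X)$, so the $\chi^2$-divergence of one observation is at most $1/(16Np)$. The same argument applies.

\emph{Part (ii).} It suffices to consider subsequences along which $r_-/r_+$ has a limit in $[0,\infty]$. If the limit is $0$, Lemma \ref{Lc} with $\lambda=z/r_-$ gives $\hc=\op(1/r_-)$, and so $\hc/N=\op(r_-)$. By Lemma \ref{Lgen} and \eqref{stab}, $T^-(\hc)=\Lambda^-+\Op(r_-)$, and \eqref{id} gives the result. If the limit is $\infty$, the reflected argument and \eqref{prodform} apply.

In the remaining case, $v>0$ with probability tending to one. The estimators $\bF_{N,0}(x)$ and $e^{-T^+(0)}$ have errors $\Op(r_-)$ and $\Op(r_+)$, again by Lemma \ref{Lgen} and \eqref{stab}. So it is enough to show that $\hF(x)$ lies between them. Let $\hc\geq0$. Then $\hF\leq\bF_{N,0}$ by monotonicity in $c$. Also, by \eqref{id} and since $N\hF(X_i)\geq R(X_i)$, the jump of $N\hF$ at $X_i>x$ is
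\[
\frac{N\hF(X_i)+\hc}{R(X_i)+\hc}\leq\frac{N\hF(X_i)}{R(X_i)}.
\]
Hence $\hF(x)\geq e^{-T^+(0)}$. For $\hc\leq0$, the inequalities are reversed.\hfill$\square$

\subsection{Proof of Theorem \ref{T4}}

Let $d_N^2:=J(t)/N$ and
\[
U_N:=\frac1N\sum_{X_i\leq t}\frac1{\oG(X_i)}-\bF(t).
\]
We first prove, assuming only $I_+=\infty$ and $N\oG(t)\to\infty$, that
\begin{equation}\label{tailrep}
\tF(t)-\bF(t)=U_N+\op(d_N)+\Op(r_-).
\end{equation}
Here $d_N^2\leq1/(N\oG(t))\to0$ and $Nd_N^2\to\infty$. The rv $U_N$ is centred, with variance $(J(t)-\bF(t)^2)/N\sim d_N^2$. By \eqref{id2} and Lemma \ref{Lgen},
\[
\log\big(\tF(t)+1/N\big)=\log\bF(x)+\sum_{x<X_i\leq t}\log\big(1+1/R(X_i)\big)+\Op(r_-).
\]
By Lemma \ref{Lbin}, both $\sum_{x<X_i\leq t}R(X_i)^{-2}$ and $\int_x^t\one(R=0)\,d\bF/\bF$ have expectation $O(d_N^2)$. The same lemma bounds the second moment of $\int_x^t(R^{-1}-(NK)^{-1})\,dM^+$ by $5\int_x^t(NK)^{-2}d\bF/\bF=o(d_N^2)$. The last displayed sum therefore equals
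\[
\log\frac{\bF(t)}{\bF(x)}+\Big\{\sum_{x<X_i\leq t}\frac1{NK(X_i)}-\int_x^t\frac{d\bF}\bF\Big\}-\int_x^t\Big(\frac R{NK}-1\Big)\frac{d\bF}\bF+\op(d_N).
\]
The term in braces differs from $U_N$ by a centred rv with variance at most
\[
\frac1N\int_0^t\Big(\frac{\one(y>x)}{\bF(y)}-1\Big)^2\frac{d\bF(y)}{\oG(y)}=o(d_N^2).
\]
For any fixed $x'>x$, the integral involving $R$ has $L^1$-norm at most
\[
C\int_x^t(N\oG)^{-1/2}d\bF\leq C(N\oG(x'))^{-1/2}+C\,\oF(x')^{1/2}d_N,
\]
by the Cauchy--Schwarz inequality. As $x'$ is arbitrary, it is $\op(d_N)$. Exponentiating and using $\bF(t)\to1$, we obtain \eqref{tailrep}.

Under the assumptions of the theorem, $N\oG(t)\to\infty$ because $\oG J\leq1$. Moreover $r_-=o(d_N)$, and the summands of $U_N$ are bounded by $1/(N\oG(t))=o(d_N)$. Lindeberg's theorem concludes the proof.\hfill$\square$

\subsection{Proof of Corollary \ref{C1}}

By Lemma \ref{Lkar}, $N\oG(t)^2J(t)\asymp k$ and
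\begin{equation}\label{sig0}
kd_N^2/\oF(t)^2\to s^2/(1-s^2),\qquad s=\gamma_2/\gamma_1.
\end{equation}
So Theorem \ref{T4} applies and gives the result for $\tF$.

For $\hF$, we first check that $r_+/d_N\to\infty$. Fix $A,A'>1$ and let $r=Ad_N$. Since $Nr\oG(A't)\to\infty$ and $J$ is regularly varying,
\[
\frac1r\int_0^\infty\frac{d\bF}{1+Nr\oG}\geq(1+o(1))\frac{J(A't)}{Nr^2}\to\frac{(A')^{1/\gamma_2-1/\gamma_1}}{A^2}.
\]
The limit exceeds $1$ for large $A'$, so that eventually $r_+>Ad_N$. Lemma \ref{Lc} with $\lambda=z/d_N$ now gives $\hc=\op(1/d_N)$, and so $\hc/N=\op(d_N)$. The sum of $R^{-2}$ over the points $Y_j<x$ and $x<X_i\leq t$ is $\Op(d_N^2)$. Thus \eqref{id2} and \eqref{stab} yield $\hF(t)-\tF(t)=\op(d_N)$.\hfill$\square$

\subsection{Proof of Theorem \ref{T5}}

Let $\alpha_1:=1/\gamma_1$ and $\pi:=\oF(t)$. Above $t$, the variable $z=\log(\bX/t)$ has density $\pi\alpha_1e^{-\alpha_1z}\omega(z)$, where
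\[
\omega(z):=\big(1+\gamma_1\eta(te^z)\big)\exp\Big\{-\int_0^z\eta(te^y)\,dy\Big\}.
\]
By \eqref{vM}, $\sqrt k\,|\omega(z)-1|\leq Ce^{\alpha_1z/4}$ for large $N$ and, uniformly on bounded sets,
\[
\sqrt k\,(\omega(z)-1)\to\lambda^*\big\{\gamma_1e^{-\beta z}-(1-e^{-\beta z})/\beta\big\}.
\]
Write $N\pi\alpha_1e^{-\alpha_1z}\oG(te^z)\,dz=k_0\,dQ_N(z)$, with $Q_N$ a probability on $(0,\infty)$, and let $\bar z$ be the mean of $Q_N$. Since $\oG$ is nonincreasing, $Q_N$ is stochastically smaller than the exponential law with mean $\gamma_1$. This provides the uniform integrability needed below. If $\gamma_2>0$, then $Q_N$ converges to the exponential law with mean $\gamma$. If $\gamma_2=0$, it converges to the unit mass at $\gamma=0$, because $Q_N(2\epsilon,\infty)\leq C_\epsilon\oG(te^{2\epsilon})/\oG(te^\epsilon)\to0$. We have $\bE Z_j=k_0\int z^j\omega\,dQ_N$, and in particular $k\sim k_0$. Put
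\[
\xi_0:=\sqrt k\,(\widehat\pi/\pi-1),\qquad\xi_1:=(Z_0-k_0)/\sqrt k,\qquad\xi_2:=(Z_1-\bar zZ_0)/\sqrt k.
\]
Relation \eqref{sig0} also holds for $s=0$. Together with \eqref{tailrep} and \eqref{kcond}, it gives $\xi_0=-\sqrt k\,U_N/\pi+\op(1)$. The summands of $\sqrt k\,U_N/\pi$ are bounded by $\sqrt k/(N\pi\oG(t))\leq k^{-1/2}$. They vanish when $X_i>t$, so their sum has covariance $O(H(t)/\pi)=o(1)$ with $\xi_1$ and $\xi_2$. By Lindeberg's theorem, $\xi_0,\xi_1,\xi_2$ converge jointly to independent rv's with respective laws
\begin{equation}\label{xis}
\mathcal N\Big(0,\frac{s^2}{1-s^2}\Big),\qquad\mathcal N\Big(\frac{\lambda^*(\gamma_1-\gamma)}{1+\beta\gamma},1\Big),\qquad\mathcal N\Big(-\frac{\lambda^*\gamma^2(1+\beta\gamma_1)}{(1+\beta\gamma)^2},\gamma^2\Big).
\end{equation}

Now let $\alpha=\alpha_1+a/\sqrt k$. The following estimates are uniform for bounded $a$. We have
\[
E_j(\alpha)=\widehat\pi\alpha\int_0^\infty z^je^{-\alpha z}\,\Gamma_\alpha(te^z)\,dz,\qquad\Gamma_\alpha(y):=\sum_{Y_i\geq y}\frac1{\bF_\alpha(Y_i)}.
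\]
Let $\Gamma$ be defined like $\Gamma_\alpha$, with $\bF$ in place of $\bF_\alpha$. Since $\sup_{y\geq t}|\bF_\alpha(y)-\bF(y)|=\Op(\pi/\sqrt k)$, we have $\Gamma_\alpha=\Gamma\,(1+\op(k^{-1/2}))$ uniformly on $[t,\infty)$. The rv $\Gamma(y)$ has mean $N\oG(y)$ and variance at most $N\oG(y)/\bF(t)$. By the Cauchy--Schwarz inequality,
\[
\bE\int_0^\infty\pi z^je^{-3\alpha_1z/4}\,|\Gamma-N\oG|(te^z)\,dz\leq C\sqrt{\pi k_0}=o(\sqrt k).
\]
Therefore
\[
E_j(\alpha)=k_0\,\frac{\widehat\pi\alpha}{\pi\alpha_1}\int z^je^{-az/\sqrt k}\,dQ_N(z)+\op(\sqrt k),
\]
and a Taylor expansion gives
\[
\frac{E_0(\alpha)-k_0}{\sqrt k}=\xi_0+(\gamma_1-\gamma)a+\op(1),\qquad\frac{E_1(\alpha)-\bar zE_0(\alpha)}{\sqrt k}=-\gamma^2a+\op(1).
\]
As $E_0$ is continuous and increasing, $\widehat\alpha$ exists with probability tending to one, and
\[
\widehat a:=\sqrt k\,(\widehat\alpha-\alpha_1)=\frac{\xi_1-\xi_0}{\gamma_1-\gamma}+\op(1),\qquad\frac{Z_1-E_1(\widehat\alpha)}{\sqrt k}=\xi_2+\gamma^2\widehat a+\op(1).
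\]
Since $\gamma=\gamma_1s/(1+s)$, the quantity $1-\widehat\alpha Z_1/Z_0$ tends to $1/(1+s)$ in probability. Hence
\begin{equation}\label{gamrep}
\sqrt k\,(\widehat\gamma_1-\gamma_1)=(\gamma_1+\gamma_2)(1-s^2)(\xi_0-\xi_1)+(1+s)^2\xi_2+\op(1).
\end{equation}
By \eqref{xis}, the limit has mean $\mu$ and variance $(\gamma_1+\gamma_2)^2\{(1-s^2)+s^2\}$.

Along a sequence $\bF^\circ\in\mathcal P_N(M)$, the function $\eta$ is unchanged above $t$, we have $r_-^\circ\leq2r_-$ eventually, and $\bF^\circ/\bF\to1$ uniformly. The measure $d\bF$ on $(0,t]$ and the numbers $\gamma_1,\pi,k$ change by factors that tend uniformly to $1$. The moment bounds that gave \eqref{tailrep} and the estimates above therefore remain valid with $\bF^\circ$ in place of $\bF$, with the same limits.\hfill$\square$

\subsection{Proof of Theorem \ref{T6}}

We keep the notation $s=\gamma_2/\gamma_1$, $\pi=\oF(t)$ and $z=\log(y/t)$. The statements on $\omega$ and $Q_N$ in the preceding proof hold for all $s\geq0$. Let $\kappa:=(\gamma_1-\gamma)\min(s,1)^2$. For $u\in\mathbb R$, define $\bF^\circ$ above $t$ by taking $u_0=-\kappa u$, and below $t$ by
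\[
\frac{d\bF^\circ}{d\bF}=1+\frac{u\ell}{\sqrt k},\qquad\ell(y):=\frac{\kappa\pi}{J(t)\oG(y)},\quad y\leq t.
\]
The total mass is one. By Lemma \ref{Lkar}, and because $\kappa=0$ if $s=0$, the function $\ell$ is bounded uniformly in $N$. Hence $\bF^\circ\in\mathcal P_N(C|u|)$ for large $N$. Above $t$,
\[
\frac{d\bF^\circ}{d\bF}=\Big(1-\frac{\kappa u}{\sqrt k}\Big)\Big(1+\frac{u/\sqrt k}{\alpha_1+\eta}\Big)e^{-uz/\sqrt k}=1+\frac{u\ell}{\sqrt k}+\varrho,\qquad\ell(y):=\gamma_1-\kappa-z,
\]
where $N\int_t^\infty\varrho^2\oG\,d\bF\to0$. By Lemma \ref{Lkar}, $N\pi^2/(kJ(t))$ tends to $(s^{-2}-1)_+$ if $s>0$. Consequently,
\[
\frac Nk\int\ell^2\oG\,d\bF=\frac{\kappa^2N\pi^2}{kJ(t)}+(\gamma_1-\gamma-\kappa)^2+\gamma^2+o(1)\to\mathcal I:=(\gamma_1-\gamma)^2\max(1,s)^2.
\]
The probability of loss changes by $O(\kappa\pi/J(t)+H(t))/\sqrt k$. This is $o(N^{-1/2})$, since $H(t)\to0$ and $J(t)\to\infty$ when $s<1$.

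The likelihood ratio of one observation is thus $1+u\,\delta\ell(\bX)/\sqrt k$, up to a term with second moment $o(1/N)$, and Lindeberg's condition holds. Expanding the logarithm, we find that the log-likelihood ratio of the data is $u\Delta_N-u^2\mathcal I/2+\op(1)$, where $\Delta_N$ does not depend on $u$ and $\Delta_N\tod\mathcal N(0,\mathcal I)$. Since $\sqrt k(\gamma_1^\circ-\gamma_1)\to-\gamma_1^2u$, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdVW} gives the bound with $\sigma^2=\gamma_1^4/\mathcal I$. This is the stated value.

In the conditional model, take $\kappa=\gamma_1-\gamma$ and let $d\bF^\circ/d\bF$ be constant on $(0,t]$. The constant is $1+O(\pi/\sqrt k)$. The likelihood ratio of one recorded couple is then proportional to a function that equals $1$ below $t$ and $1+u(\gamma-z)/\sqrt k+\varrho$ above $t$, with $\varrho$ negligible as before. The normalizing factor is $1+O(H(t)/\sqrt k)=1+o(N^{-1/2})$. The same argument applies with $\mathcal I=\gamma^2$. If $\gamma_2=0$, the laws of the data for different values of $u$ merge in total variation, and the lower bound is $1$.\hfill$\square$

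\subsection{Proof of Theorem \ref{T7}}

Let $\lambda=\sqrt N$. The process $\oG(y)^\lambda\prod_{Y_j\leq y}(1+\lambda/R(Y_j))$ is the stochastic exponential of $\lambda\int_0^ydM^-/R$, multiplied by the nonincreasing factor $\exp\{-\lambda\int_0^y\one(R=0)\,d\bG/\oG\}$. It is therefore a nonnegative supermartingale starting from $1$, and it exceeds $3/\epsilon$ somewhere with probability at most $\epsilon/3$. Outside this event, the second factor of $\underline{\bF}_N$ is at most $1/\oG$.

Next, $R(y)=\#\{i:X_i\leq y\}-\#\{j:Y_j<y\}$. By \citet{Ma}, the one-sided uniform deviation of an empirical df exceeds $d$ with probability at most $e^{-2Nd^2}$, provided this number is at most $1/2$. We apply this to both terms, placing the lost couples at infinity. With probability at least $1-2\epsilon/3$, the first factor of $\underline{\bF}_N$ is then at most $K=\bF\oG$. This proves (i).

Part (ii) follows from Lemma \ref{Lfin}, since $0\leq R^{-1}-\lambda^{-1}\log(1+\lambda/R)\leq\lambda R^{-2}/2$.

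For (iii), let $\bF^\circ$ be the mixture of $\bF$, with weight $\kappa\in(0,1)$, and of the uniform law on $[A,A+1]$, where $A>u'$. Its premium is at least $(1-\kappa)(u'-u)$. As $A\to\infty$, the law of a recorded couple under $(\bF^\circ,\bG)$ converges in total variation to that under $(\bF,\bG)$. Hence $\bP(U\geq(1-\kappa)(u'-u))\geq1-\epsilon$ under $(\bF,\bG)$, and we let $\kappa\downarrow0$.\hfill$\square$

\subsection{Proof of Theorem \ref{T8}}

By \eqref{vM} with $\lambda^*=0$,
\[
\Pi(u,\infty)=\frac{\gamma_1}{1-\gamma_1}\,t\,\oF(t)\,(u/t)^{1-1/\gamma_1}\big(1+o(k^{-1/2})\big).
\]
The delta method gives $\sqrt k(\widehat\Pi/\Pi(u,\infty)-1)=\xi_0+\zeta\sqrt k(\widehat\gamma_1-\gamma_1)+\op(1)$. By \eqref{xis} and \eqref{gamrep}, the asymptotic covariance of $\xi_0$ and $\sqrt k(\widehat\gamma_1-\gamma_1)$ is $s^2(\gamma_1+\gamma_2)$, and the result follows.\hfill$\square$\bigskip

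\noindent\textbf{Concluding notes}\medskip

\noindent In the conditional model, the condition $I_+<\infty$ is necessary for $\sqrt N$-estimation of $\bF(x)$ in the local minimax sense. Once the lost observations are counted, either of the conditions $I_+<\infty$ and $I_-<\infty$ suffices. For the extreme value index, the count lowers the efficiency bound of Theorem \ref{T6} exactly when $\gamma_1>\gamma_2$. If $\gamma_2>0$, this gain is in the variance and not in the rate. Our tail results concern deterministic thresholds. We have not studied a data-driven choice of $t$, and no simulations are reported.

\section{\textbf{Appendix}}

\noindent We keep the notation of Section \ref{sec4}. In particular, $x$ is fixed with $\bG(x)>0$. Lemmas \ref{Lgen}--\ref{Lc} use \eqref{standing} only through the facts that $\bF(\bY)\oG(\bX)>0$ almost surely and $0<\bF(x),\bG(x)<1$. They therefore remain true after reflection.

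\begin{lemma}\label{Lbin}
Let $R$ be binomial with mean $m>0$, and let $\lambda\geq1$. Then
\[
\bP(R=0)\leq\frac1m,\quad\bE\frac1R\leq\frac2m,\quad\bE\frac1{R+\lambda}\leq\frac2{m+\lambda},\quad\bE R\Big(\frac1R-\frac1m\Big)^2\leq\min\Big(\frac3m,\frac5{m^2}\Big).
\]
\end{lemma}

\begin{proof}
The binomial formula gives $\bE(R+1)^{-1}\leq m^{-1}$ and $\bE\{(R+1)(R+2)\}^{-1}\leq m^{-2}$. The first three bounds follow from the former inequality. The last expectation equals $\bE R^{-1}-m^{-1}+2\bP(R=0)/m$. It remains to use the first two bounds and $R^{-1}\leq(R+1)^{-1}+3\{(R+1)(R+2)\}^{-1}$.
\end{proof}

\begin{lemma}\label{Lgen}
Both $\bE|T^-(1)-\Lambda^-|$ and $\bE|L^--\Lambda^-|$ are at most $6r_-/\oG(x)^2$. Moreover, $\sum_{Y_j<x}R(Y_j)^{-2}=\Op(r_-^2)$.
\end{lemma}

\begin{proof}
Let $\lambda:=1/r_-$ and $L_\lambda:=\sum_{Y_j<x}(R(Y_j)+\lambda)^{-1}$, so that $L_\lambda\leq T^-(1)\leq L^-$. We have
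\begin{equation}\label{dec}
L_\lambda-\Lambda^-=\int_0^x\frac{dM^-}{R+\lambda}-\lambda\int_0^x\frac{d\bG}{(R+\lambda)\oG}.
\end{equation}
By the definition of $r_-$, the integral $S:=\int_0^x\{(NK+\lambda)\oG\}^{-1}d\bG$ is at most $r_-^2/\oG(x)^2$. Lemma \ref{Lbin} gives $\bE|L_\lambda-\Lambda^-|\leq\sqrt{2S}+2\lambda S$ and $\bE(L^--L_\lambda)\leq2\lambda S$, which proves the first claim. With $y_j:=\lambda/R(Y_j)$, we get $\sum y_j^2/(1+y_j)=\lambda(L^--L_\lambda)=\Op(1)$. Hence $\max y_j=\Op(1)$ and $\sum y_j^2=\Op(1)$.
\end{proof}

\begin{lemma}\label{Lfin}
Let $I_-<\infty$ and fix $x_1$ and $M$. Then $\min_{Y_j<x_1}R(Y_j)/\sqrt N\to\infty$ in probability and, uniformly in $y\leq x_1$ and $|c|\leq M\sqrt N$,
\begin{gather*}
\sum_{Y_j<y}\frac N{R(Y_j)^2}=V^-(y)+\op(1),\qquad\sqrt N\Big\{\sum_{Y_j<y}\frac1{R(Y_j)}+\log\oG(y)\Big\}=\nu_N(m_y^-)+\op(1),\\
\sqrt N\log\big\{w_c(y)\oG(y)\big\}=\nu_N(m_y^-)-cV^-(y)/\sqrt N+\op(1).
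\end{gather*}
\end{lemma}

\begin{proof}
The function $1/K$ is integrable on $[0,x_1]$ with respect to $d\bG/\oG$. For fixed $A$, the expected number of $Y_j<x_1$ with $R(Y_j)\leq A\sqrt N$ is $\int_0^{x_1}\bE[R\,\one(R\leq A\sqrt N)]\,d\bG/\oG$. The integrand is at most $A^2N\,\bE R^{-1}\leq2A^2/K$. It tends to zero by Chebyshev's inequality, so the first claim follows by dominated convergence.

For $\bF(y_0)>0$, the Glivenko--Cantelli theorem shows that $\sum_{y_0\leq Y_j<y}NR(Y_j)^{-2}$ converges to $V^-(y)-V^-(y_0)$, uniformly on $[y_0,x_1]$. The sum over $Y_j<y_0$ has mean at most $2V^-(y_0)$, which can be made arbitrarily small. This gives the first expansion.

The remainder in the second expansion is
\[
\sqrt N\int_{[0,y)}\Big(\frac1R-\frac1{NK}\Big)dM^--\sqrt N\int_0^y\one(R=0)\frac{d\bG}\oG.
\]
By Doob's inequality and Lemma \ref{Lbin}, the supremum of the first term has second moment at most $4\int_0^{x_1}\min\{3/K,5/(NK^2)\}\,d\bG/\oG\to0$. The supremum of the second has mean at most $V^-(x_1)/\sqrt N$. The third expansion follows from the preceding claims and \eqref{logexp}.
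\end{proof}

\begin{lemma}\label{Lc}
Let $\lambda=\lambda_N$ satisfy $\lambda r_+\to\infty$ and $\lambda r_-=O(1)$, possibly along a subsequence. Assume either $(C_+)$, or $(C_0)$ together with $\lambda\asymp\sqrt N$. Then $\bP(-\lambda\leq\hc\leq\lambda+1)\to1$ along that subsequence.
\end{lemma}

\begin{proof}
We have $\lambda\to\infty$ and $\lambda=O(\sqrt N)$. For $|c|\leq\lambda+1$, the last term of $\Psi(c)$ equals $-\Lambda^--\Lambda^++\Op(1/\lambda)$. By Lemma \ref{Lgen}, $L^-=\Lambda^-+\Op(1/\lambda)$. Moreover $T^-(\lambda+1)\leq L^-$, and $T^-(-\lambda)\geq L^-$ if $v>\lambda$. If $v\leq\lambda$, the inequality $\hc>-\lambda$ is automatic. In view of \eqref{Psi}, it therefore suffices to show that, in probability,
\begin{equation}\label{goal}
\lambda\{T^+(\lambda+1)-\Lambda^+\}\to-\infty,\qquad\lambda\{T^+(-\lambda)-\Lambda^+\}\to+\infty\ \text{ on }\{v>\lambda\}.
\end{equation}
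Doob's inequality, applied to the martingale $\#\{i:\bY_i>y\}/(N\oG(y))$, provides a rv $\Theta\geq1$ with $\Theta=\Op(1)$ and $R\leq\Theta N\oG$ everywhere. Put $S:=\int_x^\infty d\bF/(N\oG+\lambda)$. The integrand is nondecreasing and eventually $1/\lambda\leq r_+$, so
\[
\lambda^2S\geq\oF(x)\,\lambda\int_0^\infty\frac{d\bF}{1+N\oG/\lambda}\geq\oF(x)\,\lambda r_+\to\infty.
\]
Since $T^+(\lambda+1)\leq\sum_{X_i>x}(R(X_i)+\lambda)^{-1}$, the reflected form of \eqref{dec} gives
\[
T^+(\lambda+1)-\Lambda^+\leq\Op(\sqrt S)-\lambda S/\Theta.
\]
This proves the first part of \eqref{goal}.

For the second part, choose $u$ with $N\oG(u)=\lambda/2$, so that eventually $u>x$. Passing to a further subsequence, we may assume that $NH(u)$ either tends to infinity or is bounded. In the former case, with probability tending to one, $X_{n:n}>u$ and $v\leq R(u)\leq\lambda$, and there is nothing to prove.

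The latter case is excluded by $(C_0)$ when $\lambda\asymp\sqrt N$. Under $(C_+)$, it implies that $\lambda\oF(u)=O(1)$. Then $S':=N^{-1}\int_x^ud\bF/\oG\geq S-\oF(u)/\lambda$ satisfies $\lambda^2S'\to\infty$. On $\{v>\lambda\}$,
\[
T^+(-\lambda)\geq\sum_{x<X_i\leq u}\frac1{R(X_i)-\lambda}\geq\sum_{x<X_i\leq u}\frac1{R(X_i)}+\frac\lambda{\Theta^2}\sum_{x<X_i\leq u}\frac1{(N\oG(X_i))^2}.
\]
By Lemma \ref{Lbin}, the first sum on the right equals $\Lambda^++\log\bF(u)+\Op(\sqrt{S'}+S')$, and $\log\bF(u)=O(1/\lambda)$. The second sum has mean $S'$ and variance at most $4S'/\lambda^2=o(S'^2)$. Hence
\[
\lambda\{T^+(-\lambda)-\Lambda^+\}\geq\lambda^2S'\{\Theta^{-2}+\op(1)\},
\]
which completes the proof.
\end{proof}

\begin{lemma}\label{Lkar}
Under \eqref{RV}, with $s=\gamma_2/\gamma_1\geq0$, we have as $t\to\infty$
\[
\frac{H(t)}{\oF(t)\oG(t)}\to\frac s{1+s},\qquad\frac{J(t)\oG(t)}{\oF(t)}\to\begin{cases}s/(1-s),&s<1,\\\infty,&s\geq1.\end{cases}
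\]
\end{lemma}

\begin{proof}
Substitute $\oF(y)=z\oF(t)$ and put $\chi_t(z):=\oG(y)/\oG(t)$. The two ratios become $\int_0^1\chi_t(z)\,dz$ and $\int_1^{1/\oF(t)}dz/\chi_t(z)$, and $\chi_t(z)\to z^{1/s}$ for $z\neq1$. Bounded convergence gives the first limit, and Fatou's lemma gives the second when $s\geq1$.

Let $s<1$, and choose $1/\gamma_1<a<a'<1/\gamma_2$. Iterating \eqref{RV} along powers of $2$ and using monotonicity, we find $y_0$ such that $\oF(y)/\oF(t)\leq C(t/y)^a$ and $\oG(t)/\oG(y)\leq C(y/t)^{a'}$ for $y_0\leq y\leq t$. On this range $1/\chi_t(z)\leq Cz^{-a'/a}$, so dominated convergence applies. The range $y<y_0$ contributes $O(\oG(t)/\oF(t))=o(1)$.
\end{proof}

\end{document}
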